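# Point Identification of Persistent Costs under No Regret with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a single path of play reveals the stochastic process of a learning agent's private cost. The agent chooses from an interval and has a known smooth payoff that is linear in an exogenous Markov cost. In the long run, it has no regret conditional on its cost, its action, and any finite number of recent outcomes. Its algorithm, its information, and its rivals' behavior are otherwise unrestricted, and play need not converge. Let $\gamma<1$ measure how far rivals and demand shocks can move the slope of the agent's demand. We prove that a finite cost chain, including its number of states, is point identified among all chains whose transition matrix satisfies $|\det\Pi|>\sqrt\gamma$. Identification holds nonparametrically among costs that are kept with probability above $\sqrt\gamma$ and are otherwise redrawn from an unknown distribution. The threshold is exact for linear demand with an uncertain slope. For a compact set of chains above the threshold, with a given number of states, we construct a strongly consistent estimator and give finite-sample bounds. Without conditioning on recent outcomes, identification can fail however persistent costs are.

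**Keywords:** Empirical Games; Regret Minimization; Point Identification; Serially Correlated Private Information; Incomplete Models.

**JEL Classification:** C14; C57; C73; D83; L13.

## 1 Introduction

Empirical work on imperfect competition usually recovers costs by inverting a first-order condition. The inversion needs the firm's beliefs about its rivals, and equilibrium supplies them. When prices are set by learning algorithms, the researcher loses this source of beliefs. The algorithms are unknown, they may use information that is missing from the data, and their play may never settle.

Lomys, Magnolfi, and Roncoroni (2021; hereafter, LMR) replace equilibrium with a long-run no-regret condition. They show that average play approaches the set of Bayes correlated equilibria, and they use that set to bound the distribution of costs. With panel data, they intersect the bounds obtained at different dates. Their analysis leaves open whether bounds are the unavoidable price of giving up equilibrium, and how much can be learned from the order in which actions are played.

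In this paper, we show that the order of play can reveal the whole cost process. We study a player with a scalar continuous action and a known smooth payoff that is linear in an exogenous Markov cost. We strengthen LMR's behavioral condition in one respect: regrets vanish also conditional on recent outcomes. For example, a seller should not gain in the long run by raising its price after every two periods of strong demand. A player who observes past play can guarantee this property against any rivals. We do not require any particular algorithm.

Our main result compares two numbers. The first, $\gamma\in[0,1)$, is the largest proportional departure of the slope of the player's demand from its midrange, holding the player's own action fixed. It can be computed from the demand function. The second measures the persistence of cost, and for a finite chain we can take it to be $|\det\Pi|$. The cost process is point identified from one path within the class

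$$|\det\Pi|>\sqrt\gamma .$$

If cost is kept with probability $\rho$ and is otherwise redrawn, the condition is $\rho>\sqrt\gamma$, and the distribution of draws can be arbitrary. In LMR's two-seller logit example with prices chosen from an interval, $\rho\ge0.38$ suffices.

The threshold cannot be lowered in general. Under linear demand with an uncertain slope, take any distinct $\rho,\rho'\in(0,1)$ with $\rho\rho'<\gamma$. We construct two chains with these determinants, and with different cost levels, that generate the same distribution of the entire panel. In both models the seller best responds in every period.

The argument for identification is as follows. Each period's outcome implies a cost at which the observed action would have satisfied the first-order condition ex post. No regret makes this implied cost unbiased, but only after weighting by the realized demand slope. The slope can depend on the true cost and on the history in an unknown way, so the researcher faces a selection problem in every period. Suppose that two models fit the data, and consider the gap between their estimates of current cost. The first-order condition forces the predictable part of the next gap to be at most $\gamma$ times as large as the gap itself. Persistence keeps this ratio above the product of the two determinants. Above the threshold, the gap must be zero. Repeating the argument recovers every moment.

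For finite chains, a quantitative version of this argument gives an estimator whose criterion is a linear program. It converges at a polynomial rate when the relevant regrets do. When $\gamma=0$, as in Cournot competition with any smooth demand, it converges at the parametric rate if those regrets are of order $1/N$.

### 1.1 Related Literature

Nekipelov, Syrgkanis, and Tardos (2015) introduce regret-based inference for a private value that stays fixed; Hartline (2026) surveys the subsequent work. LMR allow types to change, and Lomys and Magnolfi (2024) develop inference based on Bayes coarse correlated equilibrium and regret rates. These methods are related to estimation under weak assumptions on information (Bergemann and Morris, 2016; Syrgkanis, Tamer, and Ziani, 2018; Magnolfi and Roncoroni, 2023). They restrict one-period distributions and generally give bounds. We identify the law of motion of a changing type. In exchange, we need continuous actions, persistence, and a stronger regret condition.

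Hu and Shum (2012, 2013) identify serially correlated unobservables when observed and latent variables are jointly Markov, under invertibility conditions that involve behavior. Results for hidden Markov models use measurements that are conditionally independent, with a fixed distribution given the state (Alexandrovich, Holzmann, and Leister, 2016; Gassiat, Le Corff, and Lehéricy, 2020). Learning agents need not satisfy either description. Our rank condition involves only the payoff function and the cost process.

We use several known ideas. The inversion of first-order conditions follows Rosse (1970) and Guerre, Perrigne, and Vuong (2000). The orthogonality of ex post errors to past information follows Hansen and Singleton (1982). Our regret notion belongs to the families studied by Lehrer (2003) and Blum and Mansour (2007). Proposition 1 adapts their methods and those of Hart and Mas-Colell (2000) and Stoltz and Lugosi (2007). For $\gamma=0$, we use the standard spectral construction for hidden Markov models (Jaeger, 2000; Hsu, Kakade, and Zhang, 2012). Finally, our threshold has an analogue in control theory, where a product of unstable eigenvalues determines how much gain uncertainty a system can tolerate (Elia and Mitter, 2001; Fu and Xie, 2005).

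### 1.2 Road Map

Section 2 describes payoffs, costs, and data. Section 3 introduces regret with memory and derives its long-run restrictions. Section 4 contains the identification theorem, its converse, and the estimator. Section 5 discusses the assumptions, and Section 6 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Basic Setup

We fix one player; the results apply separately to each player who satisfies the assumptions. In period $n\in\mathbb N$, the player observes a cost $t_n$ in a compact interval $T$ and chooses $a_n\in A:=[\underline a,\overline a]$. The variable $y_n\in Y$ collects rivals' actions and demand shocks. The payoff is

$$u(a,y,t):=r(a,y)-t\,x(a,y),$$

where $r$ is revenue and $x$ is output. The subscript $a$ denotes differentiation in the player's action.

**Assumption 1** (Payoffs)**.**

1. *The derivatives $r_a$ and $x_a$ are bounded, and are Lipschitz in $a$ uniformly in $y$.*
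2. *The slope $x_a$ has a constant sign and is bounded away from zero.*
3. *For all $y$ and $t$, $u_a(\underline a,y,t)\ge0\ge u_a(\overline a,y,t)$.*

Part 3 says that the endpoints of $A$ do not constrain the player. We do not assume concavity.

**Definition 1** (Implied Cost and Slope Uncertainty)**.** *Let $s(a):=\frac12[\sup_y x_a(a,y)+\inf_y x_a(a,y)]$. The implied cost, the relative slope, and the slope uncertainty of the game are*

$$c(a,y):=\frac{r_a(a,y)}{x_a(a,y)},\qquad b(a,y):=\frac{x_a(a,y)}{s(a)},\qquad \gamma:=\sup_{a,y}|b(a,y)-1| .$$

By Assumption 1, $s$ is continuous, $\gamma<1$, and

$$u_a(a,y,t)=s(a)\,b(a,y)\,[c(a,y)-t]. \tag{1}$$

We have $\gamma=0$ if the action is a quantity, or if rivals shift demand additively.

Write $b_n:=b(a_n,y_n)$ and $c_n:=c(a_n,y_n)$. We call $z_n:=(a_n,b_n,c_n)$ the *outcome* of period $n$. Except in examples, we choose the unit of cost so that $|t|,|c|\le1$. Outcomes then lie in $Z:=A\times[1-\gamma,1+\gamma]\times[-1,1]$.

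**Assumption 2** (Costs)**.** *Costs lie in a compact set $T_0\subseteq T$, and the following hold.*

1. *Given $(t_m,a_m,y_m)_{m\le n}$, the cost $t_{n+1}$ has distribution $\Pi(t_n,\cdot)$. The operator $\Pi f(t):=\int f(t')\,\Pi(t,dt')$ maps $C(T_0)$ into itself.*
2. *The empirical distribution of costs converges almost surely to a nonrandom distribution $\psi$ with support $T_0$.*

We call $(\psi,\Pi)$ the *cost process*. Part 1 says that current play contains no news about future costs beyond the current cost. The variable $y_n$ may depend in any way on $t_n$, on the history, and on calendar time.

**Definition 2** (Persistence)**.** *Let $\mathcal W$ be the smallest subspace of $C(T_0)$ that contains the constants and is closed under $\Pi$ and under multiplication by $t$. For $\theta\in[0,1)$, the cost process is $\theta$-persistent if every $f\in\mathcal W$ lies in a finite-dimensional $\Pi$-invariant subspace $U\subseteq C(T_0)$ with $|\det(\Pi|_U)|>\theta$.*

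There are three leading cases.

- **Finite chains.** A chain with $|\det\Pi|>\theta$ is $\theta$-persistent. Take $U=C(T_0)$.
- **Redraw processes.** Cost is kept with probability $\rho<1$ and is otherwise redrawn from an arbitrary $\psi$. The process is $\theta$-persistent if $\rho>\theta$. Take $U=\operatorname{span}\{1,f\}$.
- **Autoregressions.** Let $t_{n+1}=\rho t_n+e_{n+1}$, with $0<|\rho|<1$ and bounded i.i.d. innovations. The process is $0$-persistent. Take $U$ to be the polynomials up to a given degree, on which $\Pi$ is triangular with powers of $\rho$ on the diagonal.

### 2.2 Econometric Problem

The researcher knows $r$ and $x$ and observes one path $(a_n,y_n)_{n\le N}$. This corresponds to LMR's panel dataset, with demand estimated separately. The researcher does not observe costs, signals, or algorithms. The goal is to recover $(\psi,\Pi)$, including the support $T_0$.

### 2.3 Illustration: Two Pricing Games

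**Logit Demand.** Consider LMR's numerical example, with the price set $\{3,10\}$ replaced by the interval $[3,10]$. Costs lie in $[0,6]$, $y$ is the rival's price, and

$$x(a,y)=\frac{e^{-a/3}}{1+e^{-a/3}+e^{-y/3}},\qquad r(a,y)=a\,x(a,y).$$

Here $u_a=x\,[1-(a-t)(1-x)/3]$, which is positive at $a=3$ and negative at $a=10$. Assumption 1 holds.

**Linear Demand.** Let $A=[2,4]$, $T=[0,2]$, and $y=(b,m)\in[1-\gamma,1+\gamma]\times[4,6]$, with

$$u(a,y,t)=(a-t)\,b\,(m-a). \tag{2}$$

The relative slope is $b$, the implied cost is $2a-m$, and the slope uncertainty is $\gamma$. Assumption 1 again holds.

## 3 Regret with Memory and Stationary Limits

### 3.1 Regrets and the No-Regret Property

Let $[\,\cdot\,]_A$ denote projection on $A$. A *test with memory $k$* is a continuous function $h:A\times T\times Z^k\to[0,1]$. Write $h_n:=h(a_n,t_n,z_{n-1},\dots,z_{n-k})$, where outcomes before period 1 are fixed arbitrarily.

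**Definition 3** (Regret)**.** *The regret for a step $\Delta\in\mathbb R$ and a test $h$ is*

$$R_N(\Delta,h):=\frac1N\sum_{n=1}^N h_n\big\{u([a_n+\Delta]_A,y_n,t_n)-u(a_n,y_n,t_n)\big\}.$$

**Definition 4** (No Regret with Memory)**.** *A path has no regret with memory $k$ if $\limsup_N R_N(\Delta,h)\le0$ for all steps $\Delta$ and all tests $h$ with memory $k$. It has no regret with memory if this holds for every $k$.*

For $k=0$, this is the continuous-action version of LMR's asymptotic $\varepsilon$-regret property with $\varepsilon=0$.

A player who observes past play, holds correct beliefs, and maximizes expected current payoff has no regret with memory almost surely. This follows from the martingale strong law, applied to a countable dense family of steps and tests. The property can also be guaranteed without beliefs.

**Proposition 1** (Attainability)**.** *Let Assumption 1 hold. Suppose that the player knows $u$ and observes $y_n$ after each period, and that $y_n$ cannot depend on the player's private randomization in period $n$. Fix a countable family $(\Delta_j,h_j)$ with $\Delta_j\neq0$, and weights $w_j>0$ with $\sum_jw_j\le1$ and $\sum_jw_j/|\Delta_j|<\infty$. Some algorithm guarantees*

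$$\mathbb E\big[\max\{R_N(\Delta_j,h_j),0\}^2\big]\le\frac{C\Delta_j^2}{w_jN}\quad\text{for all }j,N,$$

*where $C$ depends only on the game. For a dense family, it guarantees no regret with memory almost surely.*

### 3.2 Convergence under No Regret with Memory

A *limit law* of a sequence is the law of a two-sided stationary process whose finite blocks are the weak limits of the sequence's empirical block distributions, along a common subsequence of horizons. Every sequence in a compact metric space has a limit law. If play does not converge, it has several.

**Definition 5** (Obedient Process)**.** *A stationary process $(t_n,z_n)_{n\in\mathbb Z}$ is obedient for $(\psi,\Pi)$ if it has the following properties.*

1. *Consistency: $t_0\sim\psi$, and $t_1\sim\Pi(t_0,\cdot)$ given $(t_m,z_m)_{m\le0}$.*
2. *First-order obedience: $\mathbb E[\,b_1(c_1-t_1)\mid t_1,(z_m)_{m\le0}\,]=0$.*

**Theorem 1** (Limits of No-Regret Play)**.** *Let Assumptions 1 and 2 hold, and let the path have no regret with memory almost surely. Then, almost surely, every limit law of $(t_n,z_n)$ is obedient for $(\psi,\Pi)$, and every limit law of $(z_n)$ is the marginal of such a law.*

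## 4 Econometrics

### 4.1 Identification and Estimation

#### 4.1.1 Empirical Model

**Assumption 3.** *Assumptions 1 and 2 hold, and the path has no regret with memory almost surely.*

**Definition 6** (Rationalization)**.** *A cost process rationalizes the data if some limit law of $(z_n)$ is the marginal of a process that is obedient for it.*

Whether a cost process rationalizes the data depends only on the observed path. By Theorem 1, the true process does so almost surely.

#### 4.1.2 Recovering the Cost Process

The next theorem is our main result.

**Theorem 2** (Point Identification)**.** *Let Assumption 3 hold, and let the true cost process be $\sqrt\gamma$-persistent. The following hold almost surely.*

1. *The true cost process is the only $\sqrt\gamma$-persistent process that rationalizes the data.*
2. *For each limit law of the data, all processes that have this marginal and are obedient for the true cost process give the same conditional distribution of $t_0$ given $(z_m)_{m\le0}$.*

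Part 2 recovers the joint distribution of cost and action, and hence the distribution of markups in a pricing game. It does so along every subsequence on which the data have a limit law.

**Corollary 1.** *Under Assumption 3, the cost process is point identified within the union of the following classes:*

1. *irreducible finite chains, with any number of states, such that $|\det\Pi|>\sqrt\gamma$;*
2. *redraw processes with $\rho>\sqrt\gamma$ and any distribution $\psi$ on $T$;*
3. *if $\gamma=0$, autoregressions on $T$ with $0<|\rho|<1$ and any innovation distribution.*

The researcher need not know which class contains the truth.

#### 4.1.3 Sharpness of the Threshold

**Theorem 3** (Failure below the Threshold)**.** *Consider game (2) with $\gamma\in(0,1)$, and let $\rho\ne\rho'$ in $(0,1)$ satisfy $\rho\rho'<\gamma$. There are two data-generating processes that satisfy Assumption 3 and have the following properties.*

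1. *Costs follow two-state chains with determinants $\rho$ and $\rho'$ and with different supports.*
2. *In each period, the seller's action maximizes expected payoff given its cost and the entire history.*
3. *The distribution of $(a_n,y_n)_{n\in\mathbb N}$ is the same under both.*

*Hence, in this game, the class of $\theta$-persistent processes is point identified if and only if $\theta\ge\sqrt\gamma$.*

In the construction, demand is correlated with current cost and with the past, as the model allows. The theorem shows that no better threshold can be stated in terms of $\gamma$. A particular game other than (2) may admit a lower one.

#### 4.1.4 Estimation

Fix $d$. Let $\Lambda$ be a compact set of pairs $\lambda=(\tau,\Pi)$, where $\tau_1<\dots<\tau_d$ are cost levels in $T$ and $\Pi$ is an irreducible transition matrix with $|\det\Pi|>\sqrt\gamma$. The true parameter is $\lambda_0\in\Lambda$.

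We build instruments from three functions of an outcome, which we call *letters*:

$$1,\qquad (1-b)/\gamma,\qquad bc/2 .$$

The second is set to zero if $\gamma=0$. Each letter is bounded by one in absolute value. For a word $w=(w_1,\dots,w_k)$ of letters, let $H_n^w:=\prod_{i=1}^kw_i(z_{n-i+1})$. In the estimator, time indices are taken modulo $N$. We write $\operatorname{avg}$ for $N^{-1}\sum_{n=1}^N$.

**Definition 7** (Estimator)**.** *For probability vectors $\mu_1,\dots,\mu_N$ on $\{1,\dots,d\}$, consider*

$$\operatorname{avg}H_n^w\,[\mu_{n+1}(j)-(\mu_n\Pi)(j)], \tag{3}$$

$$\operatorname{avg}H_n^w\,b_{n+1}(c_{n+1}-\tau_j)\,\mu_{n+1}(j). \tag{4}$$

*Let $G_{N,k}(\lambda)$ be the minimum over $(\mu_n)$ of the largest absolute value of (3) and (4), across $j\le d$ and words of length $k$. The estimator $\hat\lambda_{N,k}$ minimizes $G_{N,k}$ on $\Lambda$.*

Expressions (3) and (4) are sample versions of consistency and obedience.

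For $\delta>0$, let $\varepsilon_N$ be the maximum of zero and the regrets $R_N(\pm\delta,h)$ over the finitely many tests

$$h_n=\max\{\pm H^w_{n-1},0\}\;\mathbb 1\{t_n=\tau_j\}\;\frac{\min_a|s(a)|}{|s(a_n)|}. \tag{5}$$

Here $w$ has length $k$, $\tau_j$ is a true cost level, and initial lags are treated as in Section 3.1. The indicator is extended continuously outside $T_0$.

**Theorem 4** (Properties of the Estimator)**.** *Let Assumptions 1 and 2 hold with $\lambda_0\in\Lambda$. There are constants $C$ and $\kappa\in(0,1)$, depending only on the game and on $\Lambda$, with the following properties.*

1. *For all $N,k\ge1$, $\delta>0$, and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|\hat\lambda_{N,k}-\lambda_0\|\le C\big(3^{k/2}e_N+\kappa^k\big),\qquad e_N:=\frac{\varepsilon_N}{\delta}+\delta+\sqrt{\frac{k+\log(1/\alpha)}{N}} .$$
2. *If $\gamma=0$ and $k=2d$, the bound improves to $Ce_N$.*
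3. *Under Assumption 3, any minimizer of $\sum_{k\le N}2^{-k}G_{N,k}$ on $\Lambda$ converges to $\lambda_0$ almost surely.*

### 4.2 Discussion and Further Econometric Details

**Rates.** Part 3 requires no knowledge of how fast the player learns. Suppose instead that $\varepsilon_N/\delta+\delta=O_p(B^kN^{-\beta})$ for some $B,\beta>0$. Taking $k$ to be a small multiple of $\log N$ in part 1 gives a polynomial rate. For a known horizon, the algorithm of Proposition 1 meets this condition when it is run on the tests (5), with equal weights and $\delta=N^{-1/2}$. If $\gamma=0$ and $k=2d$, it has $\varepsilon_N=O_p(1/N)$, and part 2 gives the rate $N^{-1/2}$. We do not know the optimal rate for $\gamma>0$.

**Price Grids.** Parts 1 and 2 involve only the steps $\pm\delta$. They therefore apply to a player confined to a grid of mesh $\delta$ that contains the endpoints of $A$. The error bound then has a floor, which vanishes as the grid becomes fine if $k$ is chosen suitably.

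### 4.3 Computation

For fixed $\lambda$, expressions (3) and (4) are linear in $(\mu_n)$. Thus $G_{N,k}(\lambda)$ is the value of a linear program with $Nd+1$ variables and $4d\,3^k$ moment inequalities. Its size is polynomial in $N$ when $k=O(\log N)$. As in LMR, the outer problem requires a search over $\Lambda$.

### 4.4 Illustration: Two Pricing Games

**Logit Demand.** Let $q:=e^{-y/3}$. For a fixed own price, $|x_a|$ is proportional to $(1+q)/(1+e^{-a/3}+q)^2$. The logarithmic derivative of this expression in $q$ is at most $1/(1+q)$ in absolute value. The ratio of the largest slope to the smallest is therefore at most $(1+e^{-1})/(1+e^{-10/3})$, so

$$\gamma\le\frac{e^{-1}-e^{-10/3}}{2+e^{-1}+e^{-10/3}}<0.139,\qquad\sqrt\gamma<0.38 .$$

Under Assumption 3, prices identify both $\rho$ and an arbitrary cost distribution among redraw processes with $\rho\ge0.38$.

**Linear Demand.** Let $\gamma=0$, and let costs follow a redraw process with $\rho>0$ and variance $\sigma^2>0$. In any obedient process and for $j\ge1$, we can apply obedience, consistency, and obedience again to get $\mathbb E[c_0c_j]=\mathbb E[t_0t_j]$. The sample autocovariance of implied costs at lag $j$ therefore converges to $C_j=\rho^j\sigma^2$, even if the distribution of prices has no limit. Hence $\rho=C_2/C_1$ and $\sigma^2=C_1^2/C_2$.

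## 5 Additional Results and Discussion

### 5.1 Alternative Regret Notions

Theorem 2 fails under LMR's condition, and it fails under any fixed memory.

**Proposition 2** (Memory Is Necessary)**.** *Consider game (2) with $\gamma=0$. Say that a cost process is hidden at memory $k$ if, in some environment, a best-responding seller with that process generates the same distribution of data as some constant-cost seller that has no regret with memory $k$.*

1. *Every cost process that satisfies Assumption 2 is hidden at memory $0$.*
2. *For each $k\ge1$, some irreducible chain with $2k+1$ states and $\det\Pi\ne0$ is hidden at memory $k$.*

By part 2 of Theorem 4, memory $2d$ suffices for invertible $d$-state chains in this game. Proposition 2 shows that memory of order $d$ can be needed even to detect that cost varies.

### 5.2 Scope of the Results

Our results do not cover i.i.d. costs, which LMR use in their simulations and application. For a general finite chain, the determinant condition becomes more demanding as the number of states grows, although this is not so for redraw processes. We identify each player's own cost process, not the dependence between different players' costs. Finally, a player who sacrifices current profit to signal or to collude may have positive regret. Theorem 4 then bounds the error in terms of that regret.

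## 6 Conclusion

Giving up equilibrium need not mean giving up point identification. In smooth games with payoffs linear in an exogenous Markov cost, no regret with memory identifies every sufficiently persistent cost process from one path of play. The required persistence can be computed from the demand function, and the threshold is exact for linear demand with an uncertain slope. The exact threshold in other games, the optimal estimation rate for $\gamma>0$, and the case of costs that respond to actions remain open.

## A Proofs

We first turn regret bounds into moment conditions. Let $L$ be a Lipschitz constant of $u_a$ in $a$.

**Lemma 1.** *For every test $h$ and every $\delta>0$,*

$$\big|\operatorname{avg}h_n\,u_a(a_n,y_n,t_n)\big|\le\frac{\max\{R_N(\delta,h),R_N(-\delta,h)\}}{\delta}+\frac{L\delta}2 .$$

*Proof.* Extend $u(\cdot,y,t)$ linearly beyond each endpoint of $A$, using its derivative there. The extension $\bar u$ has an $L$-Lipschitz derivative. By part 3 of Assumption 1, $\bar u(a')\le u([a']_A)$ for all $a'\in\mathbb R$. Hence

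$$u([a\pm\delta]_A)-u(a)\ge\pm\delta u_a(a)-L\delta^2/2 .$$

Multiply by $h_n$ and average. ∎

### A.1 Proof of Proposition 1

Let $B:=\sup|u_a|$. Let $g_{n,j}$ be the $n$th summand of $NR_N(\Delta_j,h_j)$, divided by $|\Delta_j|$. Then $|g_{n,j}|\le B$. Put $S_{n,j}:=\sum_{m\le n}g_{m,j}$, and let $S^+$ denote the positive part.

In period $n$, set $q_j:=w_jS^+_{n-1,j}/|\Delta_j|$ and $Q:=1+\sum_jq_j<\infty$. Define a Markov kernel $P$ on $A$ that moves $a$ to $[a+\Delta_j]_A$ with probability $q_jh_j(a,t_n,z_{n-1},\dots)/Q$ and otherwise stays at $a$. The player draws $a_n$ from $M^{-1}\sum_{m=0}^{M-1}P^m(\underline a,\cdot)$, where $M:=\lceil Q\rceil$.

For $u=u(\cdot,y_n,t_n)$, we have

$$\sum_jw_jS^+_{n-1,j}\,g_{n,j}=Q\,(Pu-u)(a_n).$$

Given the past, $t_n$, and $y_n$, the expectation of the right side telescopes. It equals $(Q/M)(P^Mu-u)(\underline a)\le B(\overline a-\underline a)$. Since $((S+g)^+)^2\le(S^+)^2+2S^+g+g^2$,

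$$\mathbb E\sum_jw_j(S_{N,j}^+)^2\le N\big[2B(\overline a-\underline a)+B^2\big].$$

This proves the bound.

By the Borel–Cantelli lemma, $S^+_{N,j}/N\to0$ almost surely along the squares. Bounded increments extend this to all $N$. Finally, $R_N$ is Lipschitz in $(\Delta,h)$, uniformly in $N$, with the supremum norm on $h$. A countable family that is dense for each $k$ therefore gives no regret with memory. ∎

### A.2 Proof of Theorem 1

Let $f\in C(T_0)$, and let $H_n$ be a continuous function of a finite block of $(t_m,z_m)$ ending at $n$. By Assumption 2 and the martingale strong law,

$$\operatorname{avg}H_n\,[f(t_{n+1})-\Pi f(t_n)]\to0\quad\text{a.s.}$$

By separability, this holds almost surely for all such $H$ and $f$ at once. The summand is a continuous function of a finite block, so it has mean zero under every limit law. Together with part 2 of Assumption 2, this gives consistency.

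Now let $H_n$ be a continuous function of $(t_n,z_{n-1},\dots,z_{n-k})$. Then $H_n/s(a_n)$ is a linear combination of two tests. Apply Lemma 1, let $N\to\infty$, and then let $\delta\to0$. By (1), $\operatorname{avg}H_nb_n(c_n-t_n)\to0$. This gives obedience.

For the last claim, take a subsequence of horizons that yields a limit law of $(z_n)$. By compactness and a diagonal argument, a further subsequence yields a limit law of $(t_n,z_n)$. ∎

### A.3 Proof of Theorem 2

Take two obedient processes, for $\sqrt\gamma$-persistent cost processes $(\psi,\Pi)$ and $(\psi',\Pi')$, under which $(z_n)$ has the same law. We show that the cost processes coincide, and that so do the conditional distributions of current cost. This suffices because, by Theorem 1, almost surely every limit law of the data is the marginal of a process obedient for the truth.

**Step 1: The gap between the two models.** Let $\mathcal G_n:=\sigma(z_m:m\le n)$. For $v=(f,f')\in\mathcal W\times\mathcal W'$, define

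$$\bar\Pi v:=(\Pi f,\Pi'f'),\qquad Dv:=(tf,tf'),\qquad\mathbf 1:=(1,1),$$

$$\xi_n(v):=\mathbb E[f(t_n)\mid\mathcal G_n]-\mathbb E'[f'(t_n)\mid\mathcal G_n].$$

Both conditional expectations are functions of the outcomes. Thus $\xi_n(v)$ is a stationary process under their common law. Let $\|\cdot\|$ be the $L^2$ norm under that law.

For $X\in L^2(\mathcal G_0)$, let $KX$ be the conditional expectation, given $\mathcal G_0$, of $X$ shifted one period forward. By stationarity, $K$ is a contraction. Consistency of both models gives

$$K\xi_0(v)=\mathbb E[\xi_1(v)\mid\mathcal G_0]=\xi_0(\bar\Pi v). \tag{6}$$

**Step 2: Obedience makes gaps decay.** In each model, obedience gives

$$\mathbb E[b_1t_1f(t_1)\mid\mathcal G_0]=\mathbb E[b_1c_1f(t_1)\mid\mathcal G_0].$$

Condition first on $\mathcal G_1$, and subtract the equation for one model from that for the other. This yields $\mathbb E[b_1\xi_1(Dv)\mid\mathcal G_0]=\mathbb E[b_1c_1\xi_1(v)\mid\mathcal G_0]$. Therefore

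$$K\xi_0(Dv)=\mathbb E\big[(1-b_1)\,\xi_1(Dv)+b_1c_1\,\xi_1(v)\,\big|\,\mathcal G_0\big].$$

Since $|1-b_1|\le\gamma$ and $|b_1c_1|\le2$,

$$\|K\xi_0(Dv)\|\le\gamma\|\xi_0(Dv)\|+2\|\xi_0(v)\| . \tag{7}$$

**Step 3: Persistence prevents decay.** We claim that, for every $v\in\mathcal W\times\mathcal W'$,

$$\xi_0(v)\ne0\quad\Longrightarrow\quad\|K\xi_0(v)\|>\gamma\|\xi_0(v)\|. \tag{8}$$

Choose $U$ and $U'$ as in Definition 2 with $v\in U\times U'$. The definition of $\xi_0$ and equation (6) apply to all continuous functions. Hence $V:=\xi_0(U\times U')$ is a finite-dimensional $K$-invariant space, and $K|_V$ is a quotient of $\bar\Pi|_{U\times U'}$.

The eigenvalues of $K|_V$, with multiplicity, are thus among those of $\bar\Pi|_{U\times U'}$. The latter all have modulus at most one, because Markov operators are contractions in the supremum norm. It follows that

$$|\det(K|_V)|\ge|\det(\Pi|_U)|\,|\det(\Pi'|_{U'})|>\gamma .$$

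The singular values of $K|_V$ are at most one, and their product is $|\det(K|_V)|$. The smallest therefore exceeds $\gamma$, which proves (8).

**Step 4: Conclusion.** Let $\mathcal N:=\{v\in\mathcal W\times\mathcal W':\xi_0(v)=0\}$. It contains $\mathbf 1$, and by (6) it is closed under $\bar\Pi$. If $v\in\mathcal N$, then (7), together with (8) applied to $Dv$, gives $Dv\in\mathcal N$. Hence $D^p\bar\Pi D^q\mathbf 1\in\mathcal N$ for all $p,q\ge0$.

Taking expectations gives $\mathbb E[t_0^pt_1^q]=\mathbb E'[t_0^pt_1^q]$. Costs are bounded, so $(t_0,t_1)$ has the same law in both models. Thus $\psi=\psi'$, and $\Pi=\Pi'$ almost everywhere. By continuity and full support, the kernels agree on $T_0$.

Finally, $D^p\mathbf 1\in\mathcal N$ for all $p$. All conditional moments of $t_0$ given $\mathcal G_0$ therefore agree, which proves part 2. ∎

### A.4 Proof of Theorem 3

We first construct the observables and then attach each cost chain to them.

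**Step 1: A planar process.** Choose $\sigma\in(\max\{\rho,\rho'\},1)$ such that $g:=\rho\rho'/\sigma^2\le\gamma$. Since $(1-\rho/\sigma)(1-\rho'/\sigma)>0$, there is $\phi\in(0,\pi/2)$ with

$$\cos\phi=\frac{\rho+\rho'}{\sigma(1+g)} .$$

Let $O$ be the rotation by $\phi$, and let $J:=\sigma\operatorname{diag}(g,1)\,O$. Its trace is $\rho+\rho'$ and its determinant is $\rho\rho'$, so its eigenvalues are $\rho$ and $\rho'$. Since $\sin\phi\ne0$, the row vector $(1,0)$ is not a left eigenvector. We can therefore write

$$(1,0)=\ell-\ell',\qquad\ell J=\rho\ell,\qquad\ell'J=\rho'\ell',$$

with $\ell$ and $\ell'$ linearly independent.

Set $\eta:=(1-\sigma)/2$ and $w_0:=0\in\mathbb R^2$. Given $w_{n-1}$, let

$$(p,q):=\sigma Ow_{n-1},\qquad\bar p:=|p|+\eta,\qquad\nu:=gp/\bar p .$$

Draw independent signs $\omega,\tilde\omega\in\{-1,1\}$ with means $\nu$ and $0$. We call this the *baseline law* and write $\mathbb E_0$ for its expectation given past signs. Put

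$$w_n:=(\omega\bar p,\;q+\tilde\omega\eta),\qquad b_n:=1-\nu\omega .$$

By induction, $|w_n|\le\sigma+\sqrt2\,\eta\le1$. Moreover, $|b_n-1|\le\gamma$ and $\mathbb E_0w_n=Jw_{n-1}$. Thus $X_n:=\ell w_n$ and $X'_n:=\ell'w_n$ satisfy $\mathbb E_0X_n=\rho X_{n-1}$ and $\mathbb E_0X'_n=\rho'X'_{n-1}$.

**Step 2: Implied costs.** Let $\mathbb E_*[\,\cdot\,]:=\mathbb E_0[b_n\,\cdot\,]/\mathbb E_0[b_n]$. Under $\mathbb E_*$, the two signs are independent and have mean zero. Since $X_n-X_n'=\omega\bar p$, we have $\mathbb E_*X_n=\mathbb E_*X'_n=:\bar X$.

Fix $M\ne M'$, both larger than $\max\{|\ell|,|\ell'|\}$. Define $\hat c_n:=\bar X+k_1\omega+k_2\tilde\omega$, where $(k_1,k_2)$ solves

$$\mathbb E_*[\hat c_nX_n]=M^2,\qquad\mathbb E_*[\hat c_nX'_n]=M'^2. \tag{9}$$

This linear system has determinant $\bar p\,\eta\det(\ell,\ell')$, which is bounded away from zero. Hence $\hat c_n$ is uniformly bounded.

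Fix $\epsilon>0$ so that $\epsilon M$, $\epsilon M'$, and $\epsilon|\hat c_n|$ are at most one. The observables are $a_n:=3$ and $y_n:=(b_n,\,5-\epsilon\hat c_n)$. The implied cost is then $c_n=1+\epsilon\hat c_n$.

**Step 3: Costs.** Let $t_n:=1+\epsilon\hat t_n$, where $\hat t_n\in\{-M,M\}$ is the symmetric chain with a uniform start and $\mathbb E[\hat t_{n+1}\mid\hat t_n]=\rho\hat t_n$. Its determinant is $\rho$. In each period, first draw $\hat t_n$ from this chain. Then draw the signs from the baseline law, reweighted by

$$\frac{1+\hat t_nX_n/M^2}{1+\rho\,\hat t_nX_{n-1}/M^2}.$$

This ratio is positive and has baseline mean one. Assumption 2 holds by construction.

Suppose that, given past signs, $\hat t_n=\hat t$ has probability $(1+\rho\hat tX_{n-1}/M^2)/2$. This is true for $n=1$. The joint probability of $\hat t$ and the new signs is then the baseline probability of the signs times $(1+\hat tX_n/M^2)/2$. Summing over $\hat t$ shows that the signs follow the baseline law. The posterior mean of $\hat t_n$ is $X_n$, which continues the induction.

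**Step 4: Best responses.** Given $\hat t_n=\hat t$ and the entire history, the expected marginal payoff at price 3 is proportional to

$$\mathbb E_*\big[(\hat c_n-\hat t)(1+\hat tX_n/M^2)\big]=\bar X-\hat t+\hat t-\bar X=0,$$

where we used (9) and $\hat t^2=M^2$. Payoffs are concave in price, so 3 is a best response. The seller therefore has no regret with memory almost surely.

Repeat Steps 3 and 4 with $(\rho',M',X')$. The signs again follow the baseline law, so the observables have the same distribution. For the last claim, if $\theta<\sqrt\gamma$, take $\theta<\rho<\rho'<\sqrt\gamma$. If $\theta\ge\sqrt\gamma$, apply Theorem 2. ∎

### A.5 Proof of Theorem 4

Throughout, $C$, $C_0$, and $C_1$ depend only on the game and on $\Lambda$. By compactness, stationary probabilities are bounded away from zero on $\Lambda$, and $p:=\min_\Lambda|\det\Pi|>\sqrt\gamma$.

**Proof of part 1.**

*Step 1: The criterion at the truth.* Take $\mu_n(j)=\mathbb 1\{t_n=\tau_j\}$. Apart from at most $k+1$ terms affected by the cyclic convention, (3) is an average of bounded martingale differences. Azuma's inequality and a union bound over $d\,3^k$ moments control these averages. Up to the same number of terms, (4) is controlled by Lemma 1, equation (1), and the tests (5). Hence $G_{N,k}(\lambda_0)\le Ce_N$ with probability at least $1-\alpha$. The same bound holds at the minimizer.

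It remains to prove that, for any data and any $\lambda,\lambda'\in\Lambda$,

$$G_{N,k}(\lambda),\,G_{N,k}(\lambda')\le e\quad\Longrightarrow\quad\|\lambda-\lambda'\|\le C(3^{k/2}e+\kappa^k). \tag{10}$$

*Step 2: Sample versions of (6) and (7).* Let $(\mu_n)$ and $(\mu'_n)$ attain the two criteria. Define $\bar\Pi$, $D$, and $\mathbf 1$ on pairs $v=(f,f')\in\mathbb R^{2d}$ as in Appendix A.3. Put $\xi_n(v):=\mu_n(f)-\mu_n'(f')$ and

$$|v|^2:=\|f\|^2_{L^2(\psi)}+\|f'\|^2_{L^2(\psi')} .$$

Both $\bar\Pi$ and $D$ are contractions for this norm.

For $0\le j\le k$ and coefficients $\beta$ on words of length $j$, let $H^\beta_n:=\sum_w\beta_wH_n^w$, where the empty word gives the constant 1. Define

$$\|\beta\|^2:=\operatorname{avg}(H_n^\beta)^2+\sum_w\beta_w^2,\qquad\nu_j(v):=\max_{\|\beta\|\le1}\operatorname{avg}H_n^\beta\,\xi_n(v).$$

Each $\nu_j^2$ is a positive semidefinite quadratic form, with $\nu_j(\mathbf 1)=0$ and $\nu_j(v)\le C|v|$. Adding the letter 1 in the oldest position shows that $\nu_j\le\nu_{j+1}$.

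Adding any letter in the most recent position does not increase $\|\beta\|$, because letters are bounded by one and time is cyclic. Also, $\sum_w|\beta_w|\le3^{k/2}\|\beta\|$. Let $\bar e:=3^{k/2}e$. For $\|\beta\|\le1$, the bounds on (3) and (4) give, up to errors of order $\bar e|v|$,

$$\operatorname{avg}H^\beta_n\xi_n(\bar\Pi v)\approx\operatorname{avg}H^\beta_n\xi_{n+1}(v),$$

$$\operatorname{avg}H^\beta_n\xi_{n+1}(Dv)\approx\operatorname{avg}H^\beta_n\big[(1-b_{n+1})\xi_{n+1}(Dv)+b_{n+1}c_{n+1}\xi_{n+1}(v)\big].$$

Hence, for $j<k$,

$$\nu_j(\bar\Pi v)\le\nu_{j+1}(v)+C_0\bar e|v|, \tag{11}$$

$$\nu_j(\bar\Pi Dv)\le\gamma\,\nu_{j+1}(Dv)+2\nu_{j+1}(v)+C_0\bar e|v|. \tag{12}$$

*Step 3: A lag at which the norms stabilize.* Fix $\eta\in(0,1]$ such that

$$p^2(1+2\eta)^{1-2d}-\gamma(1+\eta)\ge\eta ,$$

and set $\kappa:=(1+\eta)^{-1/(2d)}$. Choose $C_1$ so that $\nu_j(v)^2+|v|^2\le C_1^2|v|^2$. Let $\zeta:=\max\{C_0\bar e/\eta,\,C_1\kappa^k\}$. If $\zeta>1$, then (10) holds because $\Lambda$ is bounded. Otherwise, define the Euclidean norms

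$$\|v\|_j^2:=\nu_j(v)^2+\zeta^2|v|^2 .$$

Relative to $|\cdot|^2$, these quadratic forms have determinants between $\zeta^{4d}$ and $C_1^{4d}$. The ratio of the two bounds is at most $(1+\eta)^{2k}$. So, for some $j<k$, passing from $j$ to $j+1$ multiplies the determinant by at most $(1+\eta)^2$. The forms increase with $j$, so every eigenvalue of the later form relative to the earlier one is at least one. Therefore $\|\cdot\|_{j+1}\le(1+\eta)\|\cdot\|_j$.

*Step 4: The determinant argument.* By (11),

$$\|\bar\Pi v\|_j\le\|v\|_{j+1}+\eta\zeta|v|\le(1+2\eta)\|v\|_j .$$

Since $|\det\bar\Pi|\ge p^2$, the smallest singular value of $\bar\Pi$ for $\|\cdot\|_j$ is at least $p^2(1+2\eta)^{1-2d}$. By (12),

$$\|\bar\Pi Dv\|_j\le\nu_j(\bar\Pi Dv)+\zeta|v|\le\gamma(1+\eta)\|Dv\|_j+6\|v\|_j .$$

The choice of $\eta$ now gives $\|Dv\|_j\le(6/\eta)\|v\|_j$. Since $\|\mathbf 1\|_j=\sqrt2\,\zeta$, we obtain $\|D^i\bar\Pi D^{i'}\mathbf 1\|_j\le C\zeta$ for $0\le i,i'<2d$.

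The constant word gives $|\operatorname{avg}\xi_n(v)|\le\sqrt2\,\nu_j(v)$. By (3) for the constant word, irreducibility, and compactness, $\operatorname{avg}\mu_n$ is within $Ce$ of $\psi$. The same holds for $\mu'_n$ and $\psi'$. The stationary moments $\mathbb E[t_0^it_1^{i'}]$, for $i,i'<2d$, therefore differ by at most $C\zeta$ between the two chains.

*Step 5: From moments to parameters.* The moments $\sum_l\psi_l\tau_l^i$, for $0\le i<2d$, determine $(\tau,\psi)$. Their Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. Given $(\tau,\psi)$, the cross moments determine $\Pi$ by inverting Vandermonde matrices. The moment map is thus injective on $\Lambda$ and has a smooth local left inverse at each point. By compactness, its inverse is Lipschitz on the image of $\Lambda$. This proves (10). ∎

**Proof of part 2.** Let $\gamma=0$ and $k=2d$. Start from $\nu_k(\mathbf 1)=0$ and apply (11) or (12) a total of $k$ times. This gives

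$$\nu_0(\bar\Pi D^{i_1}\cdots\bar\Pi D^{i_k}\mathbf 1)\le Ce\qquad\text{for all }i_1,\dots,i_k\in\{0,1\}.$$

Hence the moments $\mathbb E\prod_{n\in S}t_n$, for $S\subseteq\{1,\dots,2d\}$, agree within $Ce$. As in Step 5, it suffices to recover $\lambda$ from these moments by a locally smooth formula.

Now write $D=\operatorname{diag}(\tau)$. For $S\subseteq\{1,\dots,d-1\}$, define the vectors

$$f_S(j):=\mathbb E\Big[\prod_{n\in S}t_n\,\Big|\,t_0=\tau_j\Big],\qquad g_S(j):=\mathbb E\Big[\mathbb 1\{t_0=\tau_j\}\prod_{n\in S}t_{-n}\Big].$$

Let $\mathcal F_m$ be the span of the $f_S$ with $S\subseteq\{1,\dots,m\}$. Then $\mathcal F_{m+1}=\Pi(\mathcal F_m+D\mathcal F_m)$. A $D$-invariant space that contains the constants is all of $\mathbb R^d$, because the $\tau_j$ are distinct. Since $\Pi$ is invertible, the dimension of $\mathcal F_m$ increases until it reaches $d$. Thus the $f_S$ span $\mathbb R^d$. The same argument for the reversed chain shows that the $g_S$ do too.

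Choose an invertible matrix $F$ with columns among the $f_S$, the first being $f_\emptyset=1$. Choose an invertible matrix $B$ with rows among the $g_S$, the first being $g_\emptyset=\psi$. By the Markov property, the entries of

$$M_0:=BF,\qquad M_1:=BDF,\qquad M_2:=B\Pi F$$

are among the moments above. The eigenvalues of $M_0^{-1}M_1=F^{-1}DF$ are the $\tau_j$, and they are simple. If $P_j$ are the associated spectral projections, then

$$\psi_j=(M_0P_j)_{11},\qquad\psi_j\Pi_{jl}=(M_0P_jM_0^{-1}M_2P_l)_{11}.$$

These formulas are smooth near the true moments. They also apply to any chain in $\Lambda$ with the same moments, which gives injectivity. ∎

**Proof of part 3.** Fix $k$. The argument of Step 1, with the martingale strong law and $\delta\to0$, gives $G_{N,k}(\lambda_0)\to0$ almost surely. The criteria are uniformly bounded, so the weighted sum tends to zero at $\lambda_0$. It then tends to zero at any minimizer $\hat\lambda_N$, and so $G_{N,k}(\hat\lambda_N)\to0$ for each $k$. By (10), $\limsup_N\|\hat\lambda_N-\lambda_0\|\le C\kappa^k$ for every $k$. ∎

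### A.6 Proof of Proposition 2

Let the seller always charge 3. Let $m_n=6-c_n$, where the $c_n\in\{0,2\}$ are independent given the costs and have conditional means $t_n$. Price 3 is then a best response in every period.

Let $\bar t$ be the mean of $\psi$. Consider a seller with constant cost $\bar t$ who charges 3 and faces the same demand process. A feasible step $\Delta$ changes its payoff by $-\Delta(c_n-\bar t)-\Delta^2$. This seller has no regret with memory $k$ if the limiting frequencies of $(c_{n-k},\dots,c_n)$ are those of independent draws with mean $\bar t$. For $k=0$, this follows from Assumption 2 and the martingale strong law, which proves part 1.

For part 2, let $\psi$ be uniform on $2k+1$ points of $[0,2]$. Let $e_0,\dots,e_{2k}$ be its orthonormal polynomials. Define

$$Be_0:=0,\qquad Be_1:=e_{2k},\qquad Be_j:=e_{j-1}\quad(j\ge2),$$

and let $\Pi f:=\int f\,d\psi+\eta Bf$. For small $\eta>0$, this is a positive invertible transition matrix with stationary distribution $\psi$.

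Let $D_0$ be multiplication by $t-\bar t$. It is tridiagonal in the basis $(e_j)$, and it sends $e_0$ to a multiple of $e_1$. For $0=n_0<\dots<n_q\le k$, the stationary process satisfies

$$\mathbb E\prod_{i=0}^q(c_{n_i}-\bar t)=\big\langle e_0,\;D_0\Pi^{n_1-n_0}D_0\cdots\Pi^{n_q-n_{q-1}}D_0\,e_0\big\rangle .$$

This is zero for $q=0$. For $q\ge1$, the first two operators to act send $e_0$ to a multiple of $e_{2k}$. At most $2k-1$ operators remain, and each lowers the smallest basis index by at most one. The result is orthogonal to $e_0$.

Binary variables whose centered product moments all vanish are independent. By the ergodic theorem, the limiting block frequencies have the required form. ∎

## References

ALEXANDROVICH, G., H. HOLZMANN, AND A. LEISTER (2016): "Nonparametric Identification and Maximum Likelihood Estimation for Hidden Markov Models," *Biometrika*, 103.

BERGEMANN, D. AND S. MORRIS (2016): "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games," *Theoretical Economics*, 11.

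BLUM, A. AND Y. MANSOUR (2007): "From External to Internal Regret," *Journal of Machine Learning Research*, 8.

ELIA, N. AND S. K. MITTER (2001): "Stabilization of Linear Systems with Limited Information," *IEEE Transactions on Automatic Control*, 46.

FU, M. AND L. XIE (2005): "The Sector Bound Approach to Quantized Feedback Control," *IEEE Transactions on Automatic Control*, 50.

GASSIAT, E., S. LE CORFF, AND L. LEHÉRICY (2020): "Identifiability and Consistent Estimation of Nonparametric Translation Hidden Markov Models with General State Space," *Journal of Machine Learning Research*, 21.

GUERRE, E., I. PERRIGNE, AND Q. VUONG (2000): "Optimal Nonparametric Estimation of First-Price Auctions," *Econometrica*, 68.

HANSEN, L. P. AND K. J. SINGLETON (1982): "Generalized Instrumental Variables Estimation of Nonlinear Rational Expectations Models," *Econometrica*, 50.

HART, S. AND A. MAS-COLELL (2000): "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, 68.

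HARTLINE, J. (2026): "The Economics of No-Regret Learning Algorithms," arXiv:2601.22079.

HSU, D., S. M. KAKADE, AND T. ZHANG (2012): "A Spectral Algorithm for Learning Hidden Markov Models," *Journal of Computer and System Sciences*, 78.

HU, Y. AND M. SHUM (2012): "Nonparametric Identification of Dynamic Models with Unobserved State Variables," *Journal of Econometrics*, 171.

——— (2013): "Identifying Dynamic Games with Serially Correlated Unobservables," *Advances in Econometrics*, 31.

JAEGER, H. (2000): "Observable Operator Models for Discrete Stochastic Time Series," *Neural Computation*, 12.

LEHRER, E. (2003): "A Wide Range No-Regret Theorem," *Games and Economic Behavior*, 42.

LOMYS, N. AND L. MAGNOLFI (2024): "Estimation of Games under No Regret: Structural Econometrics for AI," CSEF Working Paper 739.

LOMYS, N., L. MAGNOLFI, AND C. RONCORONI (2021): "Estimation of Games under No Regret," Working Paper.

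MAGNOLFI, L. AND C. RONCORONI (2023): "Estimation of Discrete Games with Weak Assumptions on Information," *Review of Economic Studies*, 90.

NEKIPELOV, D., V. SYRGKANIS, AND E. TARDOS (2015): "Econometrics for Learning Agents," *Proceedings of the Sixteenth ACM Conference on Economics and Computation*.

ROSSE, J. N. (1970): "Estimating Cost Function Parameters without Using Cost Data: Illustrated Methodology," *Econometrica*, 38.

STOLTZ, G. AND G. LUGOSI (2007): "Learning Correlated Equilibria in Games with Compact Sets of Strategies," *Games and Economic Behavior*, 59.

SYRGKANIS, V., E. TAMER, AND J. ZIANI (2018): "Inference on Auctions with Weak Assumptions on Information," arXiv:1710.03830.
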